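# Forgetting over Many Tasks in a Two-Layer CNN: Sharp Thresholds for Obtuse and Acute Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

Wan et al. (2025) showed that a two-layer CNN with ReLU$^q$ activation ($q>2$), trained on two signal-noise tasks, retains the first task when the angle between the signals is acute or mildly obtuse. We determine how far this guarantee extends to longer sequences without replay. We take any fixed number of linearly independent signals of equal norm, in a high-dimensional limit with small initialization, sufficient signal-to-noise ratio, and training to a very small loss. Let $\rho$ be the spectral distance of the matrix of cosines from the identity. If all angles are obtuse, no task is forgotten when $\rho<(\sqrt5-1)/2$, and this constant is optimal for every length at least two. If up to $h$ tasks may form an acute or right angle with an earlier task, then, outside a null set of configurations, the optimal constant falls to $(2^{1/q-1}+o(1))/\sqrt h$ as $h\to\infty$. Already with three tasks, moving one angle from just above $90^\circ$ to just below it can change the limiting test error on the first task from $0$ to $1$. The proofs rest on an explicit finite recursion, which we show to be the limit of gradient descent.

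## 1. Introduction

In continual learning, one model is trained on tasks in sequence, and later tasks may overwrite earlier ones (McCloskey & Cohen, 1989). Long sequences are best understood for linear models, where learning a task amounts to a projection (Evron et al., 2022; 2023).

For networks that learn features, Wan et al. (2025) gave a geometric criterion for two tasks whose signal vectors meet at angle $\theta$. Forgetting is benign when $\cos\theta\ge -C_1$ and harmful when $\cos\theta<-C_2$, where $0<C_1<C_2<1$. In that picture acute angles are the safest. Their paper leaves more complex task settings open.

We find that obtuse and acute angles exchange roles in long sequences. A task that is obtuse to all its predecessors cannot use the neurons they trained, so it recruits a new one. Interference is then spread over different neurons, and the activation suppresses it. A slightly acute angle can make a task reuse an old neuron. Small interferences then add up inside that neuron before the activation is applied.

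### 1.1. Problem Setup

We use the data model of Cao et al. (2022) and Wan et al. (2025) with $K$ tasks. The signals have a common norm, which we rescale to one.

**Definition 1.1.** Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be linearly independent unit vectors. An example $(x,y)$ of task $k$ has a uniform label $y\in\{\pm1\}$ and two patches. One patch is $y\mu_k$. The other is an independent noise vector $\xi$, obtained by projecting $N(0,\sigma_p^2I)$ onto the orthogonal complement of all the signals.

Let $G_{kl}=\langle\mu_k,\mu_l\rangle$ be the matrix of cosines, and define
$$\rho(G)=\|G-I\|_2,\qquad h(G)=\#\{k:\ G_{ki}\ge0\text{ for some }i<k\}.$$
Thus $h(G)=0$ means that all angles are obtuse. We write $\mathrm{err}_k$ for the test error on task $k$ after all $K$ tasks have been trained.

### 1.2. Main Contributions

**Theorem 1.2 (Informal).** Fix $K$ and $G$, and take the limit in Condition 3.1. Exclude a null set of matrices $G$, which contains none with $h(G)=0$.

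1. If all angles are obtuse and $\rho(G)<(\sqrt5-1)/2$, then every $\mathrm{err}_k\to0$. For each $K\ge2$, the constant cannot be increased.
2. Over sequences of all lengths with $h(G)\le h$, the optimal bound on $\rho(G)$ for this conclusion is $(2^{1/q-1}+o(1))/\sqrt h$ as $h\to\infty$.
3. For each $K\ge3$ there are two arbitrarily close configurations such that the first forgets nothing, while the second has $\mathrm{err}_1\to1$. The second arises from the first only by decreasing angles.
4. A guarantee of the form "all cosines are at least $-C_1$" holds with $C_1=1/(4K)$, and fails with $C_1=2/(2K-1)$ for $K\ge3$.

Item 4 limits any direct extension of the pairwise criterion of Wan et al. Item 1 gives a replacement that does not deteriorate with the number of tasks, and item 2 gives the asymptotic cost of dropping its sign assumption.

For two tasks, $(\sqrt5-1)/2$ is simply the point where the competing terms $(1-\cos^2\theta)^q$ and $|\cos\theta|^q$ found by Wan et al. balance. The content of item 1 is that no longer obtuse sequence is worse.

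## 2. Preliminaries

**Notation.** We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. These operations, absolute values and inequalities act entrywise on vectors and matrices. For a matrix $A$, $A_k$ is its $k$-th row and $A_{\cdot r}$ its $r$-th column. We put $E=G-I$ and $\mathrm{SNR}=1/(\sigma_p\sqrt d)$.

**Neural Network Model.** With $\sigma(z)=z_+^q$ and $q>2$, the network is
$$f(x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\Big[\sigma(\langle w_{j,r},x^{(1)}\rangle)+\sigma(\langle w_{j,r},x^{(2)}\rangle)\Big].$$

**Training Algorithm.** The filters start as independent $N(0,\sigma_0^2I)$ vectors. Each task has $n$ independent examples. We run full-batch gradient descent with step $\eta$ on the mean of $\ell(yf(x))$, where $\ell(z)=\log(1+e^{-z})$. We pass to the next task at the first iterate whose training loss is at most $\epsilon$. Put
$$\Lambda=\log(1/\epsilon),\qquad R=(m\Lambda)^{1/q}.$$

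**Limit Recursion.** For a vector $x$ and a scalar $z$, define
$$S(x)=\|x_+\|_q^q-\|x_-\|_q^q,\qquad \Phi_s(z)=z\big(1-s\,\mathrm{sgn}(z)|z|^{q-2}\big)^{-1/(q-2)}.$$
The map $\Phi_s$ lowers $z^{2-q}$ by $s$ when $z>0$, and raises $|z|^{2-q}$ by $s$ when $z<0$. If $x_{\max}=\max_r x_r>0$, then $S(\Phi_s(x))$ is continuous and strictly increasing on $0\le s<x_{\max}^{2-q}$, and tends to infinity at the right endpoint.

**Definition 2.1.** Maintain a list of vectors $u_r$, called *units*, which is initially empty. At task $k$, let $x_r=\langle u_r,\mu_k\rangle$.

- **Recruitment.** If the list is empty or $x_{\max}<0$, replace each $u_r$ by $u_r-x_r\mu_k$ and append the unit $\mu_k$.
- **Reuse.** If $x_{\max}>0$, take the least $s\ge0$ with $S(\Phi_s(x))\ge1$. Replace each $u_r$ by $u_r+(\Phi_s(x_r)-x_r)\mu_k$.

Call $G$ *nondegenerate* if $x_{\max}=0$ never occurs. The *limit margin* of task $k$ is $S_k=S\big((\langle u_r,\mu_k\rangle)_r\big)$, evaluated at the final units.

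Each unit is a nonzero nonnegative combination of signals already seen. Hence a task that is obtuse to all its predecessors recruits, and $h(G)=0$ implies nondegeneracy. Given the earlier tasks, each $x_r$ is a nonzero linear function of $(G_{ki})_{i<k}$. The degenerate matrices therefore form a null set.

## 3. Main Results

**Condition 3.1.** The quantities $q>2$, $K$ and $G$ are fixed, and $d\to\infty$. The other parameters satisfy:

1. $m,n\to\infty$, $m\le d$, and $n^2\log^2d\le d$.
2. $n\cdot\mathrm{SNR}^q\ge(\log d)^q$.
3. $\sigma_0\sigma_p\sqrt d\le1/\log d$, and $\sigma_0m^C\to0$ for every constant $C$.
4. $\epsilon\le\sigma_0^{2q}$ and $\eta\le\Lambda^{-2}$.

One admissible choice is $\sigma_p=d^{-1/2}$, $m=n=\lceil\log^q d\rceil$, $\sigma_0=1/d$, $\epsilon=d^{-2q}$ and $\eta=\Lambda^{-2}$. Training then takes polynomially many steps.

These conditions are of the same kind as those of Wan et al. Besides equal norms, the main extra restrictions are a width subpolynomial in $1/\sigma_0$ and a tolerance $\epsilon$ small relative to $\sigma_0$. We use them to single out one new neuron per label at each recruitment, and to equalize the margins of the two labels.

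**Theorem 3.2 (Limit of gradient descent).** Assume Condition 3.1, and let $G$ be nondegenerate. With probability tending to one, each task stops within $m^3/(\eta\epsilon)$ steps and has test error $o(1)$ at that moment. After the last task, in probability,
$$\mathrm{err}_k\to0\ \text{ if }S_k>0,\qquad \mathrm{err}_k\to1\ \text{ if }S_k<0.$$

The remaining theorems concern limit margins. Under Condition 3.1, Theorem 3.2 turns them into statements about test errors.

**Theorem 3.3 (Obtuse angles).** If $h(G)=0$ and $\rho=\rho(G)$, then $\rho<1$ and
$$S_k\ge(1-\rho^2)^q-\rho^q\quad\text{for all }k.$$
In particular, all $S_k>0$ when $\rho<(\sqrt5-1)/2$. For every $K\ge2$ and $\rho_0>(\sqrt5-1)/2$, some $G$ with $h(G)=0$ and $\rho(G)\le\rho_0$ has $S_1<0$.

Let $\rho^*(h)$ be the supremum of those $\rho$ for which every nondegenerate $G$, of any size, with $h(G)\le h$ and $\rho(G)\le\rho$ has all $S_k>0$. Theorem 3.3 gives $\rho^*(0)=(\sqrt5-1)/2$.

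**Theorem 3.4 (Acute angles).** We have
$$\lim_{h\to\infty}\sqrt h\,\rho^*(h)=2^{1/q-1}.$$
The upper bound is witnessed by sequences of $h+1$ tasks with $S_1<0$.

**Theorem 3.5 (Pairwise angles).**

1. If $G$ is nondegenerate and all its entries are at least $-1/(4K)$, then all $S_k>0$.
2. Let $K\ge3$ and $\lambda=2/(2K-1)$. Define $G^\delta$ by $G^\delta_{1k}=-\lambda$ for $k\ge2$, and $G^\delta_{kl}=\delta$ for distinct $k,l\ge2$. For all sufficiently small $\delta>0$, both $G^{-\delta}$ and $G^{\delta}$ are positive definite and nondegenerate. The matrix $G^{-\delta}$ has all $S_k>0$, whereas $G^\delta$ has $S_1<0$.

## 4. Proof Roadmap

### 4.1. From Gradient Descent to the Recursion

Within a task, all filters responding to one label follow the same scalar equation and share one clock. If no trained filter has positive correlation with the new signal, the clock must run until a filter of initialization size becomes large. This takes long enough to project every trained filter orthogonally to the signal. If some trained filter has positive correlation, the task ends before the small filters move appreciably. In both cases the clock is too short for noise to be memorized. Appendices B–D prove these statements.

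### 4.2. From the Recursion to the Thresholds

With obtuse angles, the final correlations are given by a Gauss–Seidel iteration matrix. A quadratic-form argument shows that two tasks are the extremal case (Appendix E).

With acute angles, we separate the growth of reused units from all other movement. The other movement has a negligible effect, even when $K$ is much larger than $h$. Growth costs an old task at most $\rho\sqrt h+o(1)$ in $\ell_q$ norm. The cheapest way to destroy a margin is to split this cost equally between two units, which gives the constant $2^{1/q-1}$. An explicit sequence attains it (Appendix F).

## 5. A Worked Example

Take $K=q=3$ in Theorem 3.5. The first signal makes an angle $\arccos(-0.4)\approx113.6^\circ$ with each of the other two. The table gives limits as the remaining angle tends to $90^\circ$.

| Angle between $\mu_2$ and $\mu_3$ | Final correlations with $\mu_1$ | $S_1$ | $\mathrm{err}_1$ |
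|---|---|---|---|
| just above $90^\circ$ | $(0.68,-0.4,-0.4)$ | $0.186$ | $0$ |
| just below $90^\circ$ | $(0.68,-0.8)$ | $-0.198$ | $1$ |

The total interference is the same in both rows. Only its distribution over neurons changes. Any two of these tasks, trained alone, would both be retained.

The protection in the first row comes from the nonlinearity. The linear learner of Evron et al. (2023) projects successively onto $\{w:\langle w,\mu_k\rangle\ge1\}$. As $\delta\to0$ from either side, its final margin on task 1 of $G^\delta$ tends to $1-(K-1)\lambda(1+\lambda)<0$. Since $\rho(G^0)\to0$ as $K\to\infty$, that learner has no analogue of Theorem 3.3.

## 6. Conclusion and Future Work

In this model, obtuse sequences of every fixed length obey the same spectral guarantee as two tasks. Acute angles remove this guarantee, at a rate we have determined together with its leading constant.

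Although the thresholds do not depend on $K$, the width and dimension needed to approach the limit may. We do not treat $K$ growing with $d$, unequal signal norms, a trained second layer, or replay. The exact value of $\rho^*(h)$ for fixed $h\ge1$ also remains open.

## A. Related Work

### A.1. Feature Learning Theory

The signal-noise decomposition comes from Cao et al. (2022). Competition among neurons under a power activation appears in Allen-Zhu & Li (2020) and in Lemma 4.5 of Wan et al. (2025). The division into dormant and active neurons is standard at small initialization; see Kunin et al. (2025). We use these ideas but prove the estimates we need.

### A.2. Theoretical Analysis of Continual Learning

Wan et al. (2025) is the closest work. For two obtuse tasks, it identifies the projection of the old neurons and the growth of new ones.

Lee et al. (2022) proposed the trade-off between reusing and activating neurons as an explanation of forgetting, with evidence from two-task teacher–student models and experiments. That mechanism is theirs. Here it becomes an exact rule for a task sequence, with sharp worst-case consequences.

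Evron et al. (2022; 2023) developed the projection view of linear continual learning. Schliserman et al. (2026) extend it to weakly regularized minimizers of homogeneous networks and give a two-task failure example. We instead follow unregularized gradient descent. Taheri et al. (2025) study many orthogonal XOR tasks, and Ding et al. (2026) study many nonnegatively correlated tasks under full replay. Neither treats long sequences with negative correlations.

## B. Preliminary Lemmas

In Appendices B–D, asymptotics refer to Condition 3.1, and constants may depend on $q$, $K$ and $G$. Put $v_{j,r}=jw_{j,r}$ and $\zeta=8\sigma_0\sigma_p\sqrt{d\log d}=o(1)$. The *signal part* of a filter is the projection of $v_{j,r}$ onto the span of the signals.

**Lemma B.1.** The following hold with probability $1-o(1)$.

1. Each label makes up at least a quarter of each training set.
2. Every training noise vector $\xi$ satisfies $\sum_{\xi'}|\langle\xi,\xi'\rangle|\le3\sigma_p^2d$, where the sum is over all $Kn$ training noise vectors.
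3. Each initial filter has norm at most $2\sigma_0\sqrt d$ and signal part of norm at most $m\sigma_0$. Its inner product with each training noise vector is at most $\zeta$ in absolute value.
4. For every $j$ and $k$, some $r$ initially satisfies $\langle v_{j,r},\mu_l\rangle/\sigma_0\in[-2\cdot5^l,-5^l]$ for all $l<k$, and $\langle v_{j,r},\mu_k\rangle\ge5^k\sigma_0$.
5. Whenever task $k$ begins, for each $j$ the numbers $\langle v_{j,r},\mu_k\rangle$, $r\le m$, differ pairwise by at least $\sigma_0/m^3$.

*Proof.* Item 1 is Hoeffding's inequality. Gaussian tail bounds give $\|\xi\|_2^2\le2\sigma_p^2d$ and $|\langle\xi,\xi'\rangle|=O(\sigma_p^2\sqrt{d\log d})$ for $\xi\ne\xi'$. Item 2 follows because $n\sqrt{d\log d}=o(d)$. Item 3 follows from Gaussian tails and a union bound.

Since $G$ is positive definite, the event in item 4 has a fixed positive probability for each $r$. These events are independent, and $m\to\infty$.

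For item 5, let $e$ be a unit vector in $\mathrm{span}(\mu_1,\dots,\mu_k)$ orthogonal to $\mu_1,\dots,\mu_{k-1}$. All data of earlier tasks are orthogonal to $e$. Earlier training therefore neither uses nor changes the independent Gaussians $\langle v_{j,r},e\rangle$. Since $\langle\mu_k,e\rangle$ is a nonzero constant, each difference in item 5 has conditional density $O(1/\sigma_0)$ given all other randomness. A union bound gives failure probability $O(1/m)$. ∎

We now fix, for each $d$, an arbitrary outcome in this event and argue deterministically.

## C. Signal-noise Decomposition for One Task

Fix task $k$, and write $a_{j,r}=\langle v_{j,r},\mu_k\rangle$ and $\ell_i'=\ell'(y_if(x_i))$. One gradient step adds to $v_{j,r}$ the vector
$$\frac{\eta}{nm}\sum_i|\ell_i'|\Big[\sigma'(y_ij\,a_{j,r})\mu_k+y_i\sigma'(\langle w_{j,r},\xi_i\rangle)\xi_i\Big].\tag{C.1}$$

For a label $y$, the *supporters* are the filters $(y,r)$ with $A=a_{y,r}>0$. The *opponents* are the filters $(-y,r)$ with $B=-a_{-y,r}>0$. Define
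$$\alpha_y=\frac{q\eta}{nm}\sum_{i:y_i=y}|\ell_i'|,\qquad \tau_y=\sum_t\alpha_y(t),\qquad M_y=\frac1m\Big(\sum A^q-\sum B^q\Big).$$
Here $\tau_y$ is the clock of label $y$, and $M_y$ is the contribution of the signal patch to $yf(x)$. By (C.1),
$$A\leftarrow A+\alpha_yA^{q-1},\qquad B\leftarrow B-\alpha_yB^{q-1}.\tag{C.2}$$

**Lemma C.1.** Suppose that, when task $k$ begins:

- $\sum_{j,r}|a_{j,r}|^q=O(R^q)$;
- each label has a supporter with $A\ge\sigma_0$;
- all inner products between filters and training noise are at most $(1+o(1))\zeta$ in absolute value.

Then the task stops within $t_{\max}=m^3/(\eta\epsilon)$ steps, and the following hold.

1. Throughout, $a_{j,r}$ keeps its sign and is $O(R)$. For each supporter or opponent of $y$, the number $\omega=\alpha_y|a_{j,r}|^{q-2}$ is uniformly $o(1)$. In one step,
$$A^{2-q}\text{ decreases, and }B^{2-q}\text{ increases, by }(q-2)\alpha_y(1+O(\omega)).\tag{C.3}$$
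2. $M_y(\mathrm{end})=\max\{M_y(0),\Lambda\}+o(\Lambda)$.
3. Outside the signal span, each filter changes by $\sum_ic_i\xi_i$ with $\max_i|c_i|=o(\zeta/(\sigma_p^2d))$. In particular, the third hypothesis still holds at the end.

*Proof.* Choose a constant $C_0\ge2+\max_y|M_y(0)|/\Lambda$. We show by induction, up to time $t_{\max}$, that signs are preserved, $M_y\le C_0\Lambda$, and all noise inner products are at most $2\zeta$ in absolute value. Suppose this holds up to the current step.

*Step sizes.* We have $|y_if(x_i)-M_{y_i}|\le1$. With Lemma B.1(1), this gives, for $y_i=y$,
$$\frac\eta m|\ell_i'|\asymp\alpha_y\asymp\frac{\eta}{m(1+e^{M_y})}.\tag{C.4}$$
The opponents have not grown, so $\sum B^q=O(R^q)$. Hence $\sum A^q=mM_y+\sum B^q=O(R^q)$. It follows that $\omega=O(\eta R^{q-2}/m)=o(1)$. Signs are thus preserved, and Taylor expansion of (C.2) gives (C.3).

*Margins.* Let $V=\sum A^{2q-2}+\sum B^{2q-2}$. Then $V=O(R^{2q-2})=o(m^2\Lambda^2)$. By (C.2) and (C.4), the increment of $M_y$ is of order $\eta V/(m^2(1+e^{M_y}))$, which is $o(1)$. For $\psi(M)=M+e^M$ we obtain, with a constant $c>0$,
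$$\frac{c\eta}{m^2}(\max A)^{2q-2}\le\psi(M_y(t+1))-\psi(M_y(t))\le\eta\Lambda^2.\tag{C.5}$$
Summing the upper bound over at most $t_{\max}$ steps gives
$$M_y\le\max\{M_y(0),\Lambda\}+O(\log(m\Lambda)).\tag{C.6}$$
Condition 3.1 implies $\log m=o(\Lambda)$, so $M_y\le C_0\Lambda$ persists.

*Noise.* Apply (C.3) to a supporter with $A(0)\ge\sigma_0$. Since $A^{2-q}$ stays positive, the elapsed clock is $O(\sigma_0^{2-q})$. By (C.1) and (C.4),
$$|c_i|=O\Big(\frac{\sigma_0^{2-q}\zeta^{q-1}}n\Big)=\frac{\zeta}{\sigma_p^2d}\,O\Big(\frac{(\log d)^{q/2-1}}{n\,\mathrm{SNR}^q}\Big)=o\Big(\frac\zeta{\sigma_p^2d}\Big).$$
By Lemma B.1(2), every noise inner product has changed by $o(\zeta)$. This closes the induction.

*Termination.* Initially $\psi(M_y)\ge-O(\Lambda)$, and always $\max A\ge\sigma_0$. By (C.5), $M_y$ reaches $1$ within $O(m^2\Lambda\sigma_0^{2-2q}/\eta)$ steps, unless training has already stopped. This number is $O(m^2/(\eta\epsilon))$, because $\sigma_0^{2-2q}\le\epsilon^{-1+1/q}$.

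Once $M_y\ge1$ we have $\max A\ge1$. Another $O(m^2/(\eta\epsilon))$ steps then give $M_y\ge\Lambda+1$. When this holds for both labels, the loss is at most $\epsilon$. Training therefore stops before $t_{\max}$.

At stopping, each label has an example with loss at most $4\epsilon$, so $M_y\ge\Lambda-O(1)$. Together with (C.6) and the monotonicity of $M_y$, this proves item 2. ∎

## D. Learning of the Whole Sequence

*Proof of Theorem 3.2.* Call a filter *dormant* if its signal part has norm at most $\sigma_0m^{O(1)}$. We prove the following by induction over tasks.

> For each $j$, there is one filter for each current unit $u_r$, with signal part $R(u_r+o(1))$. These filters are distinct, and all other filters are dormant. All training noise inner products are at most $(1+o(1))\zeta$ in absolute value.

This holds initially by Lemma B.1(3). Suppose it holds before task $k$. It implies the first and third hypotheses of Lemma C.1.

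**A supporter exists.** Take the filter in Lemma B.1(4). We claim that at each task $l<k$ its correlation with $\mu_l$ is negative, and that it gains at most $3\cdot5^l\sigma_0$ times $\mu_l$.

If this holds before task $l$, earlier tasks have changed its correlation with $\mu_l$ by at most $3\sigma_0\sum_{i<l}5^i\le\frac34 5^l\sigma_0$. That correlation is therefore negative, with absolute value at most $3\cdot5^l\sigma_0$. Preservation of signs proves the claim.

The same estimate shows that its correlation at task $k$ is at least $5^k\sigma_0/4\ge\sigma_0$. Thus Lemma C.1 applies. Let $x$ be the vector in Definition 2.1.

**Recruitment.** Fix a label $y$. All its supporters are initially dormant. Let $A_1$ be the largest, so that $\sigma_0\le A_1(0)\le\sigma_0m^{O(1)}$. It remains the largest by (C.2).

Lemma C.1 gives $M_y(\mathrm{end})=(1+o(1))\Lambda$, and hence $A_1(\mathrm{end})\ge1$. By (C.3), $\tau_y\ge cA_1(0)^{2-q}$. Applying (C.3) to the opponents gives
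$$B(\mathrm{end})=O(A_1(0))\le\sigma_0m^{O(1)}.$$
So every old unit is projected as in Definition 2.1, and dormant opponents remain dormant.

For any other supporter $A_r$, convexity and Lemma B.1(5) give
$$A_r(0)^{2-q}-A_1(0)^{2-q}\ge(q-2)A_1(0)^{1-q}\sigma_0m^{-3}\ge\sigma_0^{2-q}m^{-O(1)}.$$
The right side tends to infinity. By (C.3), the gap on the left changes by $O(\alpha_y\omega_1)$ in each step, where $\omega_1=\alpha_yA_1^{q-2}$. Moreover,
$$\sum_t\omega_1\le2\log\frac{A_1(\mathrm{end})}{A_1(0)}=O(\Lambda).$$
The total change in the gap is thus $O(\eta\Lambda)=o(1)$. Hence $A_r(\mathrm{end})\le\sigma_0m^{O(1)}$, and this filter remains dormant.

The value of $M_y(\mathrm{end})$ now forces $A_1(\mathrm{end})=(1+o(1))R$. This filter supplies the new unit $\mu_k$.

**Reuse.** Put $s_y=(q-2)R^{q-2}\tau_y$. Summing (C.3) shows that every supporter or opponent of $y$ satisfies
$$a(\mathrm{end})/R=\Phi_{s_y(1+o(1))}\big(a(0)/R\big),$$
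with a uniform $o(1)$. The supporter corresponding to $x_{\max}$ ends at $O(R)$. Therefore $\limsup s_y<x_{\max}^{2-q}$.

It follows that the correlation of each dormant filter changes by a factor $1+o(1)$, so that filter remains dormant. Along any subsequence on which $s_y\to s$, we have $M_y(\mathrm{end})/\Lambda\to S(\Phi_s(x))$. Also $M_y(0)/\Lambda\to S(x)$. Lemma C.1(2) gives
$$S(\Phi_s(x))=\max\{1,S(x)\}.$$
By strict monotonicity, $s$ is the value in Definition 2.1, for both labels. This completes the induction.

**Test error.** By Lemmas B.1(2) and C.1(3), training changes the noise part of a filter by a vector of squared norm $o(n\zeta^2/(\sigma_p^2d))=o(\sigma_0^2d)$. Its inner product with a fresh noise vector is therefore Gaussian with variance $O(\sigma_0^2\sigma_p^2d)=O(1/\log^2d)$.

Since $m\le d$, all these inner products are at most $1$ in absolute value with probability $1-o(1)$ over the test example. On this event, an example of task $k$ has final margin
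$$yf(x)=\Lambda(S_k+o(1)).$$
Immediately after task $k$, the same argument gives margin at least $\Lambda(1-o(1))$. ∎

## E. Forgetting with Obtuse Angles

Write the final units as $u_r=\sum_k\Delta_{kr}\mu_k$, treating a unit as zero before it is recruited. The row $\Delta_k\ge0$ is determined at task $k$. Let $T$ be the strictly lower triangular part of $E$, and let $L=T_-$.

The correlations of the units with $\mu_k$ before task $k$, after task $k$, and at the end are respectively
$$X_k=(T\Delta)_k,\qquad Y_k=X_k+\Delta_k,\qquad Z_k=Y_k+\sum_{i>k}E_{ki}\Delta_i.\tag{E.1}$$
Thus $S_k=S(Z_k)$.

**Lemma E.1.** Let $L\ge0$ be strictly lower triangular, $N=L+L^\top$, and $0<\rho=\|N\|_2<1$. Let $b=(I-L^\top)^{-1}Le_k$, where $e_k$ is the $k$-th coordinate vector. Then $b\ge0$ and
$$b_k\le\rho^2,\qquad \sum_{r\ne k}b_r^2\le\rho^2.$$

*Proof.* Nonnegativity follows from the finite Neumann series. Write $b=\beta e_k+w$ with $w_k=0$, and put $s=e_k^\top Nw$.

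The $k$-th coordinate of the equation $b=Le_k+L^\top b$ says that $\beta=b^\top Le_k$. In particular, $\beta\le s$. Taking the inner product of the same equation with $b$ gives $\|b\|_2^2=\beta+\frac12b^\top Nb$, that is,
$$\|w\|_2^2=\beta-\beta^2+\beta s+\tfrac12w^\top Nw.\tag{E.2}$$
Since $s\ge\beta$ and $w^\top Nw\ge0$, we have $\|w\|_2^2\ge\beta$.

Now apply $z^\top Nz\le\rho\|z\|_2^2$ to $z=w+(s/\rho)e_k$. This gives $w^\top Nw\le\rho\|w\|_2^2-s^2/\rho$. Substituting in (E.2),
$$\Big(1-\frac\rho2\Big)\|w\|_2^2\le\beta-\beta^2+\beta s-\frac{s^2}{2\rho}\le\beta-\frac{\beta^2}{2\rho}.\tag{E.3}$$
The last step uses $s\ge\beta$ and the fact that $t\mapsto\beta t-t^2/(2\rho)$ decreases for $t\ge\rho\beta$.

Combining (E.3) with $\|w\|_2^2\ge\beta$ yields $\beta\le\rho^2$. The right side of (E.3) increases in $\beta$ on $[0,\rho]$, so it is at most $\rho^2(1-\rho/2)$. Hence $\|w\|_2^2\le\rho^2$. ∎

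*Proof of Theorem 3.3.* The case $K=1$ is immediate. Otherwise $G=I-N$, where $N=L+L^\top\ge0$. By Perron–Frobenius, $\rho=\lambda_{\max}(N)=1-\lambda_{\min}(G)<1$.

Every task recruits, so $\Delta=I+L\Delta$. The matrix of final correlations is therefore
$$G\Delta=I-L^\top(I-L)^{-1}.$$
Its $k$-th row is $(e_k-b)^\top$, with $b$ as in Lemma E.1. Since $q>2$,
$$S_k=(1-b_k)^q-\sum_{r\ne k}b_r^q\ge(1-\rho^2)^q-\rho^q.$$

For sharpness, choose $(\sqrt5-1)/2<\lambda<\min\{\rho_0,1\}$. Set $G_{12}=G_{21}=-\lambda$, and set all other off-diagonal entries to $-\delta$. As $\delta\downarrow0$, we have $\rho(G)\to\lambda$. The formula above gives $S_1\to(1-\lambda^2)^q-\lambda^q<0$. ∎

## F. Forgetting with Acute Angles

We keep the notation (E.1), and decompose $\Delta=U+P+Q$. Here $U_{kr}=1$ if unit $r$ is recruited at task $k$, and $U_{kr}=0$ otherwise. The matrices $P$ and $Q$ retain the entries of $\Delta$ at which $X>0$ and $X<0$, respectively. Definition 2.1 gives
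$$Q\le X_-,\qquad Y_-\le X_-,\qquad S(Y_k)\ge1,\qquad \|U_k+P_k\|_q\le1+\|(X_k)_-\|_q.\tag{F.1}$$
The last inequality is clear at a recruitment. At a reuse, $U_k=0$, and either $P_k=0$ or $S(Y_k)=1$. In the latter case,
$$\|P_k\|_q^q\le\|(Y_k)_+\|_q^q=1+\|(Y_k)_-\|_q^q.$$

### F.1. A Criterion for Retention

**Lemma F.1.** If $\|(X_k)_-\|_q+\|(Z_k-Y_k)_-\|_q<2^{1/q-1}$, then $S_k>0$.

*Proof.* Let $g=(Z_k-Y_k)_-$, $g'=\min\{g,(Y_k)_+\}$ and $g''=g-g'$. Coordinatewise,
$$(Z_k)_+\ge(Y_k)_+-g',\qquad (Z_k)_-\le(Y_k)_-+g''.$$
Also $\|g'\|_q^q+\|g''\|_q^q\le\|g\|_q^q$, so $\|g'\|_q+\|g''\|_q\le2^{1-1/q}\|g\|_q$. By (F.1),
$$\|(Z_k)_+\|_q-\|(Z_k)_-\|_q\ge1-\|(X_k)_-\|_q-2^{1-1/q}\|g\|_q>0.\qquad∎$$

### F.2. Pairwise Angles

*Proof of Theorem 3.5.* For item 1, we have $(X_k)_-\le\frac1{4K}\sum_{i<k}\Delta_i$. By (F.1), $\|\Delta_k\|_q\le1+2\|(X_k)_-\|_q$. Induction gives $\|\Delta_k\|_q\le2$ for every $k$. The sum in Lemma F.1 is then at most $2(K-1)/(4K)<1/2<2^{1/q-1}$.

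For item 2, let $J=K-1\ge2$, so that $\lambda=1/(J+\frac12)$. As $\delta\to0$,
$$\rho(G^{\pm\delta})\to\lambda\sqrt J\le\frac{2\sqrt2}5<\frac{\sqrt5-1}2.$$
Both matrices are thus positive definite for small $\delta$, and Theorem 3.3 applies to $G^{-\delta}$.

For $G^\delta$, the units after task 2 are $u_1=\mu_1+\lambda\mu_2$ and $u_2=\mu_2$. We claim that, as $\delta\downarrow0$, every later task adds $(\lambda+o(1))\mu_k$ to $u_1$ and $(1+o(1))\mu_k$ to $u_2$.

Inductively, task $k\ge3$ has $x_1=-\lambda+O(\delta)$ and $x_2=(k-2+o(1))\delta>0$. It is a reuse step with $S(\Phi_s(x))=1$. Thus $\Phi_s(x_2)\ge1$, and $s\ge x_2^{2-q}-1\to\infty$. Consequently $\Phi_s(x_1)\to0$ and $\Phi_s(x_2)\to1$, which proves the claim.

It follows that $Z_1\to(1-J\lambda^2,-J\lambda)$. Finally, $J\lambda+J\lambda^2>1$ because $J(J+\frac32)>(J+\frac12)^2$. Hence $S_1<0$ for small $\delta$. ∎

### F.3. The Lower Bound in Theorem 3.4

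Fix $\kappa<2^{1/q-1}$. Let $G$ be nondegenerate, with $h(G)\le h$ and $\rho=\rho(G)\le\kappa/\sqrt h$. In this subsection, asymptotics refer to $h\to\infty$ and are uniform in $K$ and $G$.

Let $H$ be the set of tasks counted by $h(G)$. Tasks outside $H$ recruit, so $P$ vanishes outside the rows in $H$. Every row of $E$ has Euclidean norm at most $\rho$.

**Step 1: two operator bounds.** Off-diagonal entries of $E$ with both indices outside $H$ are negative. The corresponding part of $L$ is entrywise dominated by a nonnegative principal submatrix of $-E$, so its norm is at most $\rho$. The rest of $L$ has squared Frobenius norm at most $\sum_{l\in H}\|E_l\|_2^2\le\kappa^2$. Since $\kappa<1$, for large $h$ we obtain
$$\Gamma:=(I-L)^{-1}\ge0,\qquad\|\Gamma\|_2\le\frac1{1-\kappa-\rho}=O(1).$$

For $T$ we use the dyadic argument for triangular truncation (cf. Kwapień & Pełczyński, 1970). Partition the tasks into at most $2h+1$ consecutive intervals, each a single element of $H$ or a maximal run outside $H$. The part of $T$ within intervals has norm at most $\rho$, by the same domination.

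Recursively halving the list of intervals writes the rest of $T$ as a sum of at most $\lceil\log_2(2h+1)\rceil$ matrices. Each consists of submatrices of $E$ in disjoint rows and disjoint columns, so each has norm at most $\rho$. Thus
$$\vartheta:=\|T\|_2=O(h^{-1/2}\log h).$$

**Step 2: separating recruitment from reuse.** Define
$$D=(\Delta-\Gamma U)_+,\qquad F=|TD|,\qquad \Pi=\Big(\sum_{l\in H}\|P_l\|_q^2\Big)^{1/2}.$$
We have $0\le\Delta-D\le\Gamma U$ and $X=T(\Delta-D)+TD$. Together with (F.1) and $\Gamma=I+L\Gamma$, this gives
$$X_-\le L\Gamma U+F,\qquad \Delta\le\Gamma U+P+F.\tag{F.2}$$
In particular, $D\le P+F$. For each column $r$,
$$\|F_{\cdot r}\|_2\le\vartheta\big(\|P_{\cdot r}\|_2+\|F_{\cdot r}\|_2\big).$$
For large $h$ this yields $\|F_{\cdot r}\|_2\le2\vartheta\|P_{\cdot r}\|_2$. Minkowski's inequality in $\ell_{q/2}$ now gives
$$\Big(\sum_r\|F_{\cdot r}\|_2^q\Big)^{1/q}\le2\vartheta\Pi.\tag{F.3}$$

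The matrix $U$ has at most one nonzero entry in each row and column. Hence every row vector $c$ with $\|c\|_2\le\rho$ satisfies
$$\|c\,\Gamma U\|_q\le\|c\,\Gamma\|_2=O(\rho).\tag{F.4}$$

**Step 3: the total growth.** By (F.1), (F.2) and (F.4), $\|P_l\|_q\le1+O(\rho)+\|F_l\|_q$. Hölder's inequality and (F.3) give
$$\Big(\sum_{l\in H}\|F_l\|_q^2\Big)^{1/2}\le h^{1/2-1/q}\Big(\sum_{l,r}F_{lr}^q\Big)^{1/q}\le2\vartheta h^{1/2-1/q}\Pi=o(1)\,\Pi.$$
Therefore $\Pi\le(1+O(\rho))\sqrt h+o(1)\Pi$, and so $\Pi\le(1+o(1))\sqrt h$.

**Step 4: the final margin.** For a row vector $c\ge0$ with $\|c\|_2\le\rho$, (F.2)–(F.4) imply
$$\|c\Delta\|_q\le O(\rho)+\sum_lc_l\|P_l\|_q+2\rho\vartheta\Pi=\sum_lc_l\|P_l\|_q+o(1).$$
Apply this to $|E_k|$ restricted first to the indices below $k$, and then to those above $k$. By (E.1) and Cauchy–Schwarz,
$$\|X_k\|_q+\|Z_k-Y_k\|_q\le\sum_l|E_{kl}|\,\|P_l\|_q+o(1)\le\rho\Pi+o(1)\le\kappa+o(1).$$
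For large $h$, Lemma F.1 gives $S_k>0$ for every $k$. Thus $\liminf_{h\to\infty}\sqrt h\,\rho^*(h)\ge2^{1/q-1}$. ∎

### F.4. The Matching Construction

Fix $2^{1/q-1}<\kappa<1$ and a large $h$. Put $g=\lfloor\sqrt h\rfloor$, $p=h-g-1$ and $\lambda=\kappa/p$. For small $\delta>0$, we define $h+1$ tasks by giving their cosines with earlier tasks. All unspecified cosines are zero.

1. Task 1 creates $u_1=\mu_1$.

2. Next comes a block $\mathcal A$ of $g$ tasks with $G_{a1}=\delta$. Each has $x_1=\delta$ and adds $(1-\delta)\mu_a$ to $u_1$.

3. Next comes one task $b$ with $G_{b1}=-\delta$. It has $x_1=-\delta$ and recruits. The units become
$$u_1=\mu_1+(1-\delta)\sum_{a\in\mathcal A}\mu_a+\delta\mu_b,\qquad u_2=\mu_b.$$

4. Last come $p$ tasks $l$ with
$$G_{l1}=-\lambda,\qquad G_{lb}=\delta,\qquad G_{la}=\frac{\lambda+\delta-\delta^2}{(1-\delta)g}\quad(a\in\mathcal A).$$
These tasks are mutually orthogonal, so each has $x_1=x_2=\delta$. Each therefore adds $(2^{-1/q}-\delta)\mu_l$ to both units.

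The sequence is nondegenerate, and $h(G)\le h$ because it has $h+1$ tasks. Let $\delta\downarrow0$ with $h$ fixed. Then
$$Z_1\to\big(1-2^{-1/q}\kappa,\ -2^{-1/q}\kappa\big).$$
Since $2^{-1/q}\kappa>1/2$, we have $S_1<0$ for small $\delta$.

At $\delta=0$, the matrix $E$ consists of one off-diagonal block and its transpose. That block has $p$ identical rows $(-\lambda,\lambda/g,\dots,\lambda/g)$. Hence
$$\lim_{\delta\downarrow0}\rho(G)=\lambda\sqrt{p(1+1/g)}=\frac{\kappa+o(1)}{\sqrt h}.$$
For large $h$ and small $\delta$ we have $\rho(G)<1$. So $G$ is positive definite and is realized by linearly independent unit signals.

Letting $\kappa\downarrow2^{1/q-1}$ gives $\limsup_{h\to\infty}\sqrt h\,\rho^*(h)\le2^{1/q-1}$. This completes the proof of Theorem 3.4. ∎
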